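\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathcal{E}}

\title{Short Proofs of Two Lower Bounds on Rado Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rado number $R_k(\E)$ of a linear equation $\E$ is the least $n$ for which
$\{1,\dotsc,n\}$ cannot be $k$-coloured without a monochromatic solution of
$\E$. Ahmed, Zaman, and Bright proved two lower bounds on 3-colour Rado numbers
through case analyses that they verified by computer. In this paper, we give
short, self-contained proofs of both bounds under weaker hypotheses. For coprime
positive integers $a$ and $b$, we show that
$R_3(ax+by=bz)\geq a^3+a^2+(2b+1)a+1$ if $a>b$ and $a^2+a+b>b^2+ab$, and that
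$R_3(ax+ay=bz)\geq a^3b$ if $a$ is odd and $b<2a$. They proved the second bound
for odd $a\geq7$ and $b=a+1$. In the form given here, it includes the lower
bound in one of their conjectures.
\end{abstract}

\section{Introduction}

A lower bound on a Rado number is usually proved by describing a colouring and
checking it. If each colour class is described as a union of many pieces, the
check must treat every way of placing the variables in those pieces. In this
paper, we show how to avoid this enumeration for two families of equations.

\subsection{Combinatorial context}

We write $[m,n]$ for the set of integers from $m$ to $n$ inclusive. A colouring
is \emph{good} for an equation $\E$ in $x$, $y$, $z$ if no solution of $\E$ has
all three entries in one colour. The entries need not be distinct. The
\emph{Rado number} $R_k(\E)$ is the least $n$ such that $[1,n]$ has no good
$k$-colouring, and is $\infty$ if there is no such $n$. Thus a good
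$k$-colouring of $[1,n-1]$ proves $R_k(\E)\geq n$.

In 1933, Rado~\cite{rado} characterized the linear equations whose Rado numbers
are finite for every $k$. In 1999, Harborth and Maasberg~\cite{hm} determined
$R_2(ax+ay=bz)$ for all $a$ and $b$. In 2022, Chang, De Loera, and
Wesley~\cite{cdw} used SAT solvers to prove formulas for several families of
3-colour Rado numbers, among them $R_3(ax+y=z)$. Khamseh and Safareh~\cite{ks}
later reproved that formula with a much smaller certificate. In 2025, Ahmed,
Zaman, and Bright~\cite[Theorems~1.3 and~1.4]{azb} proved
\begin{itemize}
\item $R_3(ax+by=bz)\geq a^3+a^2+(2b+1)a+1$ for coprime $a>b\geq3$ with
  $a^2+a+b>b^2+ab$, and
\item $R_3(ax+ay=(a+1)z)\geq a^3(a+1)$ for odd $a\geq7$.
\end{itemize}
Their first proof distributes the variables among seven sets built from five
intervals. Their second uses eight lemmas and accounts for 64 cases in each of
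two colours. They checked both with a purpose-built tool, AutoCase. We know of
no other proofs of these bounds.

\subsection{Our contributions}

We prove the following two theorems, using only elementary divisibility.

\begin{theorem}\label{th:abb}
If $a>b$ are coprime positive integers and $a^2+a+b>b^2+ab$, then
\[
R_3(ax+by=bz)\geq a^3+a^2+(2b+1)a+1.
\]
\end{theorem}

\begin{theorem}\label{th:aab}
If $a$ and $b$ are coprime positive integers, $a$ is odd, and $b<2a$, then
\[
R_3(ax+ay=bz)\geq a^3b.
\]
\end{theorem}

Theorem~\ref{th:abb} is the first bound above without the assumption $b\geq3$.
Theorem~\ref{th:aab} gives the second bound when $b=a+1$. It also proves the
lower bound in~\cite[Conjecture~1.2]{azb}, which predicts equality for all
coprime $a$, $b$ with $a$ odd and $3\leq a<b<2a$.

For Theorem~\ref{th:abb}, the colouring is that of~\cite{azb}, and our
contribution is its verification. We observe that its most complicated colour
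class is just two complete residue systems modulo $ab$, placed far apart. This
removes the need to split into cases according to the positions of $y$ and $z$.
On the multiples of $b$ up to $ab(a+1)$, the colouring is a dilation of a
2-colouring found in Gasarch, Moriarty, and Tumma~\cite[Theorem~3.3]{gmt}.

For Theorem~\ref{th:aab}, we use a different colouring, obtained by reducing the
problem to two colours. Under the hypotheses of the theorem, we show that
\[
R_3(ax+ay=bz)\;\geq\;a^2\,R_2(ax+ay=bz)\;\geq\;a^2\cdot ab.
\]
From~\cite{azb} we keep the idea of reserving a colour for the integers
divisible by $a$ but not by $a^2$. Giving different colours to opposite residues
is also a known device; see~\cite[Lemma~3.5]{cdw} and~\cite[Appendix~C]{azb}.
As the 2-colour numbers were determined in~\cite{hm}, we claim no novelty for
the second inequality. We prove it in full, so that no part of the argument
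rests on a citation.

\section{General Results}

Throughout this section, $a$ and $b$ are coprime positive integers.

\subsection{Proof of Theorem~\ref{th:abb} (lower bound for $R_3(ax+by=bz)$)}

\subsubsection{Construction of the partition}

Let $N=a(a^2+a+1)+2ab$, which is one less than the claimed bound, and put
\[
L=\{n\in[1,ab]: b\nmid n\}\cup\{b^2s: s\in[1,a]\},
\qquad H=[N-ab+1,\,N].
\]
These sets have two properties.
\begin{itemize}
\item[(i)] \emph{Neither set contains two distinct elements that are congruent
  modulo $ab$.} This is clear for $H$ and for the first part of $L$. The two
  parts of $L$ already differ modulo $b$, and $b^2s\equiv b^2s'\pmod{ab}$ forces
  $s\equiv s'\pmod a$.
\item[(ii)] \emph{Every element of $H$ exceeds every element of $L$ by more than
  $a^2b$.} Indeed, $\max L=ab^2$, and the hypothesis gives
  $\min H>a(a^2+a+b)>ab^2+a^2b$.
\end{itemize}
Colour $L\cup H$ red, the remaining multiples of $b$ up to $ab(a+1)$ blue, and
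the rest of $[1,N]$ grey.

\begin{example}
For $a=4$ and $b=3$, we have $N=108$,
$L=\{1,2,4,5,7,8,10,11\}\cup\{9,18,27,36\}$, and $H=[97,108]$. Each of $L$ and
$H$ meets every residue class modulo $12$ exactly once. The blue integers are
the multiples of $3$ up to $60$ that are not in $L$.
\end{example}

\subsubsection{Proof of good colouring}

\begin{proof}[Proof of Theorem~\ref{th:abb}]
Since $\gcd(a,b)=1$, every solution of $ax+by=bz$ in $[1,N]$ satisfies
\[
x=bt\quad\text{and}\quad z-y=at
\]
for some positive integer $t$. Suppose that $x$, $y$, $z$ have the same colour.

\emph{Grey.} A grey multiple of $b$ exceeds $ab(a+1)$, so $t\geq a^2+a+1$ and
$z-y\geq N-2ab$. This is impossible, because all grey integers lie in
$[ab+1,N-ab]$.

\emph{Blue.} Here $b$ divides $z-y=at$, so $t=bs$ for some positive integer $s$.
As $x=b^2s$ is not red, we have $s\geq a+1$. Then $z>abs\geq ab(a+1)$, which is
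too large to be blue.

\emph{Red.} If $x\in H$, then $x>ab^2$ by~(ii), so $t>ab$ and
$z>(b+1)t=x+t>N$, which is impossible. Hence $x$ is a multiple of $b$ in $L$,
say $x=b^2s$ with $s\in[1,a]$, and $z-y=abs\leq a^2b$. By~(i), one of $y$, $z$
lies in $L$ and the other in $H$. This contradicts~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:aab} (lower bound for $R_3(ax+ay=bz)$)}

In this subsection, ``good'' refers to the equation $ax+ay=bz$. Since
$\gcd(a,b)=1$, each of its solutions in positive integers satisfies
\begin{equation}\label{eq:param}
x+y=bt\quad\text{and}\quad z=at
\end{equation}
for some positive integer $t$.

\subsubsection{Reduction to two colours}

\begin{lemma}\label{lem:lift}
If $a$ is odd and $[1,M-1]$ has a good $2$-colouring, then $[1,a^2M-1]$ has a
good $3$-colouring.
\end{lemma}

\begin{proof}
Let $\chi$ be a good colouring of $[1,M-1]$ in red and blue. Colour
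$n\in[1,a^2M-1]$ as follows.
\begin{itemize}
\item If $a\nmid n$, then $n$ is red if its remainder modulo $a$ is less than
  $a/2$, and blue otherwise.
\item If $a\mid n$ and $a^2\nmid n$, then $n$ is grey.
\item If $a^2\mid n$, then $n$ has colour $\chi(n/a^2)$.
\end{itemize}
Suppose that $(x,y,z)$ is a monochromatic solution. By~\eqref{eq:param}, $z$ is
a multiple of $a$, and $a^2\mid z$ holds if and only if $a\mid x+y$.

If the solution is grey, then $a\mid x+y$, so $a^2\mid z$ and $z$ is not grey, a
contradiction. The solution is therefore red or blue, so $a^2\mid z$ and
$a\mid x+y$. Since $a$ is odd, nonzero remainders $r$ and $a-r$ receive
different colours. Hence $x$ and $y$ are multiples of $a$ and, not being grey,
multiples of $a^2$. Now $(x/a^2,y/a^2,z/a^2)$ is a monochromatic solution under
$\chi$, a contradiction.
\end{proof}

\subsubsection{Construction of the partition into two colours}

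By~\eqref{eq:param}, $x$ and $y$ have opposite residues modulo $b$. We again give
opposite residues different colours, and we use size to colour the integers
whose residue is its own opposite.

\begin{lemma}\label{lem:two}
If $b<2a$, then $[1,ab-1]$ has a good $2$-colouring.
\end{lemma}

\begin{proof}
Call $n$ a \emph{tie} if $b\mid 2n$. Colour $n\in[1,ab-1]$ as follows.
\begin{itemize}
\item If $n$ is not a tie, then $n\equiv au\pmod b$ for a unique $u\in[1,b-1]$,
  and $u\neq b/2$. Colour $n$ red if $u<b/2$, and blue otherwise.
\item If $n$ is a tie, colour it red if $2n/b>b/2$, and blue otherwise.
\end{itemize}
Suppose that $(x,y,z)$ is a monochromatic solution, and take $t$ as
in~\eqref{eq:param}. Since $z<ab$, we have $t\in[1,b-1]$. If $t\neq b/2$, then
$z=at$ is not a tie and has $u=t$. If $t=b/2$, then $z$ is a tie with
$2z/b=a>b/2$, so it is red. In either case,
\begin{equation}\label{eq:z}
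z\text{ is red if and only if }t\leq b/2.
\end{equation}
Since $b\mid x+y$, either both of $x$, $y$ are ties or neither is. If neither
were, their values of $u$ would sum to $b$ and their colours would differ. So
both are ties. Now $t$ is the average of $2x/b$ and $2y/b$, so $t>b/2$ if the
solution is red, and $t\leq b/2$ if it is blue. This contradicts~\eqref{eq:z}.
\end{proof}

\begin{example}
For $a=7$ and $b=8$, the blue integers in $[1,55]$ are $4$, $8$, $12$, $16$ and
those congruent to $1$, $2$, or $3$ modulo $8$. Lemma~\ref{lem:lift} turns this
$2$-colouring into a good $3$-colouring of $[1,2743]$. This is optimal, since
$R_3(7x+7y=8z)=2744$ by~\cite[Table~2]{cdw}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:aab}]
By Lemma~\ref{lem:two}, we may apply Lemma~\ref{lem:lift} with $M=ab$. The
result is a good 3-colouring of $[1,a^3b-1]$.
\end{proof}

\section{Conclusion}

We have proved both lower bounds of Ahmed, Zaman, and Bright by arguments short
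enough to check by hand. The first rests on two complete residue systems modulo
$ab$. The second rests on a reduction to two colours, which extends the bound
$a^3b$ to all coprime $a$, $b$ with $a$ odd and $b<2a$. We have not addressed the
matching upper bounds predicted by~\cite[Conjectures~1.1 and~1.2]{azb}.

\end{document}
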